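# Neural Collapse Becomes Globally Optimal at Depth $N^{2/3}$ in Regularized ResNets and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed dataset, the global optima of regularized ResNets and transformers approach neural collapse as the depth tends to infinity. The known proof needs a depth at least quadratic in the number of samples $N$, and it leaves open how much depth is necessary. We determine the answer up to constant factors. A pre-LayerNorm ResNet with $L$ blocks, width $d$ and weight decay $\lambda$ collapses order $d^2L^{3/2}/\sqrt\lambda$ samples if its blocks have one linear layer, and order $d^2L/\lambda$ samples if they have two and $\lambda$ is small. Below this capacity, all global optima are approximately collapsed, whatever the labels. Above it, collapse fails for almost all labels, whatever the inputs. The same laws hold for transformers of fixed width. In particular, for single-layer blocks with constant width and regularization, the critical depth has order exactly $N^{2/3}$, so neural collapse does not require overparameterization.

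## 1 Introduction

Papyan, Han and Donoho [1] observed that classifiers trained well past zero error arrange their last layer in a rigid pattern, called neural collapse (NC). Features of the same class merge (NC1), the classes form a simplex equiangular tight frame, or ETF (NC2), and the classifier aligns with them (NC3). Most explanations use the unconstrained features model (UFM) [3, 4], in which the features are free variables. The usual justification for this model is that the network is overparameterized.

Súkeník, Lampert and Mondelli [2] gave a rigorous justification for modern architectures: the global optima of regularized ResNets and transformers converge to those of the UFM as the depth $L$ grows. Their construction moves one sample at a time. Its error bound has order $\lambda dN^2/L$, divided by the square of a data-dependent margin, so at constant regularization it is informative only for $L\gg N^2$. They ask for guarantees at moderate depth, and for an understanding of the trade-off between fit and representation cost. Both requests lead to one question: *how many samples can a given regularized network treat as unconstrained?*

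We show that weight decay limits the number of bits $B$ that each parameter can contribute, and that this limit is attained. The capacity is therefore the parameter count $Ld^2$ times $B$. Once $B$ exceeds a squared logarithm of the problem size, the orders are as follows.

| Linear layers per block | Bits per parameter $B$ | Capacity | Critical depth |
|---|---|---|---|
| one | $\sqrt{L/\lambda}$ | $d^2L^{3/2}/\sqrt\lambda$ | $(\lambda N^2/d^4)^{1/3}$ |
| two | $1/\lambda$ | $d^2L/\lambda$ | $\lambda N/d^2$ |

Our contributions are the following.

- For single-layer blocks, we prove that all optima are approximately collapsed below capacity, and that for random labels the class means merge above it. At fixed $d$ and $\lambda$, we obtain the exact order $\min\{1,N^2/L^3\}$ for the gap to the UFM in underparameterized networks. We also show that the NC1 metric of every optimum has order $N^2/L^3$ on the approach to the threshold.
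- For double-layer blocks, we locate the threshold and show that it is abrupt. Changing the depth by a constant factor takes the optimum from nearly perfect collapse to nearly coincident class means.
- The upper bounds also hold for the post-LayerNorm models in the main theorems of [2]. The same construction fits $N$ separated points with a plain ReLU network of $O(\sqrt N)$ parameters, removing the logarithmic factor from the bound of [16].

## 2 Related work

**Unconstrained features model.** The optimality of NC under cross entropy is well understood in the UFM [4, 5, 6]. Deep variants are used to study the implicit bias of depth [7]. These models do not account for the cost of fitting the inputs, so they cannot say when their own premise holds.

**Beyond UFM.** Conditions on the dimension and sample size for NC in shallow networks appear in [8]. Convergence to NC is proved for wide networks with linear heads in [9], and for orthogonally separable data in [10]. A depth–width law for layerwise NC1 in deep linear networks is derived in [11]. The closest work is [2]. We borrow from it the comparison with the UFM, the splitting of a block into many small blocks, and the use of uniform attention to distinguish contexts. Computing at a small scale and then amplifying at logarithmic cost is an idea of Boix-Adsera [12]. Jacot [13] relates a different, weighted ResNet norm to circuit size.

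**Memorization.** ResNets with a nearly linear number of parameters fit any separated dataset [14]. Without regularization, ReLU networks need only $O(N^{2/3})$ parameters [15], and in fact $\tilde O(\sqrt N)$ [16]; see [17] for transformers. The exponent $1/2$ is optimal [18]. These results rely on bit extraction [19], and [16] also trades parameter count against bit complexity. Our exponent $2/3$ has a different origin from that of [15]: it is forced by weight decay and cannot be lowered.

**Techniques.** Our construction uses sawtooth functions [20], reversible computation [21], universal hashing [23], and a cascade of tables as in retrieval data structures [24]. Its central recursion is a piecewise linear analogue of the Fibonacci trace map [22]. Our lower bounds combine covering and concentration, in the spirit of [25].

## 3 Preliminaries

**Notation.** There are $N=Kn$ distinct samples, with labels $y_i\in[K]$ and $n$ samples in each of $K\ge2$ classes. For ResNets, the samples lie in $\mathbb R^{d_0}$, and $\Delta$ is the ratio of their smallest to their largest pairwise distance. For transformers, a sample is a context of at most $H$ tokens from a vocabulary of size $V$, and we set $d_0=V+H$ and $\Delta=1/(VH)$. We write
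$$p=Ld^2,\qquad \Lambda=\log(NLd/\Delta).$$
*Random labels* are uniform among all class-balanced labelings.

**ResNets and transformers.** Let $\sigma$ be the ReLU, $P=I-\mathbf 1\mathbf 1^T/d$ and $\operatorname{rms}(z)=\|z\|/\sqrt d$. We use the pre-LayerNorm architectures of [2, Appendix B], with a numerical floor $\epsilon\in(0,1]$ in the normalization:
$$\operatorname{LN}(z)=\frac{Pz}{\max\{\operatorname{rms}(Pz),\epsilon\}}.$$
Post-LayerNorm models with $\epsilon=0$ are treated in Appendix B.

**Definition 3.1.** A ResNet with $m\in\{1,2\}$ linear layers per block starts from $z_0=\operatorname{LN}(W_0x+b_0)$ and computes $z_l=z_{l-1}+f_l(\operatorname{LN}(z_{l-1}))$ for $l=1,\dots,L$, where
$$f_l(u)=\sigma(W_lu+b_l)\quad(m=1),\qquad f_l(u)=W_{l,2}\,\sigma(W_{l,1}u+b_{l,1})+b_{l,2}\quad(m=2).$$
All block matrices are $d\times d$. The feature of the sample is $h=\operatorname{LN}(z_L)/\sqrt d$.

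**Definition 3.2.** A transformer starts from $\operatorname{LN}$ of the sum of token and position embeddings. Before each update of Definition 3.1, which acts tokenwise, it adds
$$W_{VO}X\operatorname{softmax}\big(\text{causal mask}+X^TW_{QK}X/\sqrt d\big),$$
where $X$ is the matrix of normalized token states. For $m=1$, the matrices $W_{VO},W_{QK}$ are the parameters. For $m=2$, each is a product of two $d\times d$ parameter matrices. The feature of a context is that of its last token.

**Neural collapse metrics and the objective.** Let $\mu_k$ and $\mu_G$ be the class means and the global mean of the features. Put
$$\operatorname{tr}\Sigma_W=\frac1N\sum_i\|h_i-\mu_{y_i}\|^2,\qquad \beta=\frac1K\sum_k\|\mu_k-\mu_G\|^2,\qquad \operatorname{tr}\Sigma_T=\operatorname{tr}\Sigma_W+\beta\le1 .$$
The between-class variability $\beta$ equals $1$ at a unit simplex ETF, and $0$ when the class means coincide.

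**Definition 3.3.** For a classifier $W$ with rows $w_k$, and with $E_K=I-\mathbf 1\mathbf 1^T/K$, let
$$\mathrm{NC1}=\frac{\operatorname{tr}\Sigma_W}{\beta},\qquad \mathrm{NC2}=\min_{a\ge0}\frac{\|WW^T-aE_K\|_F}{\|WW^T\|_F},\qquad \mathrm{NC3}=1-\frac1N\sum_i\cos(h_i,w_{y_i}).$$

Let $S(\theta)$ be the sum of the squared Frobenius norms of all block matrices. As in [2], biases and embeddings are not penalized. With CE denoting cross entropy, we minimize
$$\mathcal L(W,\theta)=\mathcal F(W,h)+\frac\lambda2S(\theta),\qquad \mathcal F(W,h)=\frac1N\sum_i\mathrm{CE}(Wh_i,y_i)+\frac\tau2\|W\|_F^2 .$$
Here $\tau>0$ is fixed. The choice $\tau=\lambda/d$ gives the uniform regularization of [2].

The UFM minimizes $\mathcal F$ over $W$ and over all features in the unit ball. We denote its value by $\mathcal F^*$ and set
$$\mathrm{Gap}=\inf\mathcal L-\mathcal F^*\ge0 .$$
Since the infimum need not be attained, an *optimum* means any point with $\mathcal L\le\inf\mathcal L+e^{-5\Lambda}$. This includes every global minimizer.

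**Assumption 3.4.** Throughout, $d\ge\max\{64,4K+4\}$, $\;1/L\le\lambda\le1$, and $d_0\le Ld$.

The last condition is used only for lower bounds. It prevents the embedding from having many more parameters than the blocks.

Positive constants $c,C$ may change from line to line and depend only on $K,\tau,\epsilon$. For transformers, the constants in statements about random labels may also depend on $d$.

## 4 Main results

### 4.1 Analysis of the unconstrained features model

We need quantitative information about $\mathcal F$ near its minimum, and near the value $\log K$ of the uniform guess.

**Lemma 4.1.** *Let the features lie in the unit ball.*

*(i) The value $\mathcal F^*$ is attained by every assignment of the classes to the vertices of a unit simplex ETF, with a suitable $W$. If $\Gamma=\mathcal F(W,h)-\mathcal F^*\le c$, then*
$$\mathrm{NC1}+\mathrm{NC2}^2+\mathrm{NC3}+(1-\beta)\le C\Gamma .$$

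*(ii) We have $\ \dfrac{\beta}{2K(\tau+1)}\le\log K-\min_W\mathcal F(W,h)\le\dfrac{\beta}{2K\tau}$.*

*Proof.* (i) Let $\rho>0$ solve $\tau(K-1)\rho=\kappa$, where $\kappa=K/(e^\rho+K-1)$. Put $s=\kappa/(K\tau)$ and $z^*_k=\rho(e_k-\mathbf 1/K)$. The gradient of $\mathrm{CE}(\cdot,k)$ at $z_k^*$ is $-\kappa(e_k-\mathbf 1/K)$. Expand CE to first order there, with Bregman remainder $D_k(z)\ge0$, and complete the square. Writing $\mathbb E$ for the sample average and $w_G$ for the mean row of $W$, we get
$$\mathcal F=\text{const}+\mathbb E\,D_y(Wh)+\frac{K\tau}2\Big(\mathbb E\|w_y-w_G-sh\|^2+s^2\,\mathbb E(1-\|h\|^2)+\|w_G\|^2\Big).$$
All the nonnegative terms vanish if $h_i=\pi_{y_i}$ and $w_k=s\pi_k$ for a unit simplex ETF $(\pi_k)$, because $\rho=sK/(K-1)$. Hence the constant is $\mathcal F^*$, and each term is at most $C\Gamma$.

In particular, $\mathbb E\|h-w_y/s\|^2$, $\operatorname{tr}\Sigma_W$ and $\|\mu_G\|^2$ are at most $C\Gamma$. Since $\beta=\mathbb E\|h\|^2-\|\mu_G\|^2-\operatorname{tr}\Sigma_W$, this bounds $1-\beta$ and NC1.

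The logits are bounded, so $D_k(z)\ge c\|E_K(z-z_k^*)\|^2$ at the logits. Together with $\|w_G\|^2\le C\Gamma$, this gives $\mathbb E\|Wh-z^*_y\|^2\le C\Gamma$. Replacing $h$ by $w_y/s$ yields $\|WW^T-s\rho E_K\|_F^2\le C\Gamma$, which bounds NC2 and shows $\|w_k\|\ge s/2$. Finally, $1-\cos(h,w)\le2\|h-w/s\|^2/\|w/s\|^2$ bounds NC3.

(ii) We have $0\le\mathrm{CE}(z,k)-\log K+\langle e_k-\mathbf 1/K,z\rangle\le\|z\|^2/2$ and $\|Wh_i\|\le\|W\|_F$. The linear term averages to $\frac1K\sum_k\langle w_k,\mu_k-\mu_G\rangle$. Minimizing the two resulting quadratics in $W$ proves the claim. ∎

### 4.2 Single-layer architectures collapse at depth $N^{2/3}$

Define the bit budget $B$ and the *load* $\alpha$ by
$$B=\begin{cases}\sqrt{L/\lambda},&m=1,\\ 1/\lambda,&m=2,\end{cases}\qquad\qquad \alpha=\frac N{pB}.$$
Assumption 3.4 gives $1\le B\le L$.

**Theorem 4.2.** *Consider a ResNet or transformer with $m=1$, so that $\alpha^2=\lambda N^2/(d^4L^3)$. Put $\eta=(\alpha+\Lambda^2/B)^2$.*

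*(a) For every labeling, $\mathrm{Gap}\le C\eta$. If $\eta\le c$, every optimum satisfies*
$$\mathrm{NC1}+\mathrm{NC2}^2+\mathrm{NC3}+(1-\beta)\le C\eta .$$

*For any inputs and random labels, the following hold with probability at least $1-2/N$.*

*(b) If $N\ge Cp\Lambda$, then $\mathrm{Gap}\ge c\min\{1,\alpha^2\}$.*

*(c) Every optimum has $\beta\le C(\alpha^{-2}+p\Lambda/N)$.*

*(d) If $1\le\alpha\le cB/\Lambda^2$, every optimum has $c\alpha^2\le1+\mathrm{NC1}\le C\alpha^2$.*

The inequality $\alpha\ge\Lambda^2/B$ is equivalent to $N\ge p\Lambda^2$. Thus (a) and (b) match whenever $N\ge Cp\Lambda^2$. Substituting fixed $d$ and $\lambda$ gives the following.

**Corollary 4.3.** *Let $m=1$, fix $d$ and $\lambda$, and let $N\to\infty$ with $\Delta\ge N^{-O(1)}$.*

- *If $L/N^{2/3}\to\infty$, then all NC metrics of all optima tend to zero, for every labeling.*
- *If $L/N^{2/3}\to0$ and the labels are random, then with high probability $\beta\to0$ at all optima.*
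- *For random labels, with high probability, $\mathrm{Gap}\asymp\min\{1,N^2/L^3\}$ if $L\ll N/\log^2N$. Moreover, $\mathrm{NC1}\asymp N^2/L^3$ at all optima if $\sqrt N\log N\ll L\ll N^{2/3}$.*

*Proof sketch of Theorem 4.2.* Define the *length* of a network by
$$\ell(\theta)=\begin{cases}\sqrt{L\,S(\theta)},&m=1,\\ S(\theta),&m=2,\end{cases}\qquad\text{so that}\qquad \lambda S(\theta)=\big(\ell(\theta)/B\big)^{2/m}.\tag{1}$$
A network of length $\ell$ magnifies perturbations by at most $e^{C\ell}$. Only $O(\ell+\Lambda)$ bits of each parameter can therefore affect its features appreciably. Separating random classes takes $\Omega(N)$ bits, which forces $\ell\gtrsim N/p$ and a penalty of order $\alpha^{2/m}$.

For the upper bound, we store $O(N/p)$ bits in each parameter and retrieve a label within length $O(N/p+\Lambda^2)$. There are two obstacles. First, blocks with small weights are invertible, so they cannot discard digits as standard bit extraction does. We use an invertible three-term recursion instead, which produces a sawtooth of frequency $e^{\Theta(j)}$ in length $O(j)$. Second, storing an identifier for each sample would lose a logarithmic factor. A cascade of hash tables reduces the storage to $O(1)$ bits per sample.

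Above capacity, the optimum performs lossy compression. Length $\ell$ improves $\mathcal F$ by order $p\ell/N$ and costs order $(\ell/B)^2$. The best choice is $\ell\asymp B/\alpha$, which gives (c) and (d). The complete proof is in Appendix A.

**Collapse without overparameterization.** At fixed $d$ and $\lambda$, the UFM describes the optimum as soon as the parameter count is much larger than $N^{2/3}$. By Corollary B.2, depth $O(\sqrt N)$ already suffices for a ReLU network to fit the labels. The failure of collapse between these two scales is caused by weight decay.

**Label noise.** The threshold is not special to fully random labels. Start from any labels and shuffle them uniformly on a fixed class-balanced subset of $\varrho N$ samples. The class means of this subset are within mean squared distance $\operatorname{tr}\Sigma_W/\varrho\le(1-\beta)/\varrho$ of the $\mu_k$. So if $1-\beta\le c\varrho$, the subset has between-class variability at least $1/2$. Proposition A.2, applied to the subset, then gives $\ell\ge c\alpha B$ with high probability when $N\ge Cp\Lambda$, with constants depending on $\varrho$. Thus (b) persists, and for $\alpha\ge C$ every optimum has $\beta\le1-c$.

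### 4.3 Double-layer architectures collapse abruptly at depth $\lambda N/d^2$

With two linear layers per block, splitting a block no longer reduces its cost. The gain from compression and the penalty are then both linear in the length, which changes the nature of the transition.

**Theorem 4.4.** *Consider a ResNet or transformer with $m=2$, so that $\alpha=\lambda N/(d^2L)$. Put $\eta=\alpha+\lambda\Lambda^2$.*

*(a) For every labeling, $\mathrm{Gap}\le C\eta$. If $\eta\le c$, every optimum satisfies*
$$\mathrm{NC1}+\mathrm{NC2}^2+\mathrm{NC3}+(1-\beta)\le C\eta .$$

*For any inputs and random labels, the following hold with probability at least $1-1/N$.*

*(b) If $N\ge Cp\Lambda$, then $\mathrm{Gap}\ge c\min\{1,\alpha\}$.*

*(c) If $\alpha\ge C$, every optimum has $\beta\le C\lambda\Lambda/\alpha$.*

**An abrupt transition.** Suppose that $\lambda\Lambda^2\to0$ and the labels are random. Then $\beta\ge0.99$ for $\alpha\le c$, while $\beta\to0$ for $\alpha\ge C$. For single-layer blocks, by contrast, Theorem 4.2(d) shows that NC1 stays bounded at every fixed load $\alpha\ge1$.

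**Depth versus width.** At a fixed parameter count $p$, the capacity of a single-layer ResNet is $p\sqrt{L/\lambda}$, which favors depth. The capacity of a double-layer ResNet is $p/\lambda$, which does not depend on its shape within the range of Assumption 3.4.

## 5 Conclusion

We determined, up to constants, the sample size at which the UFM stops describing the global optima of regularized residual networks. It equals the number of parameters times a precision set by depth and weight decay.

Several questions remain. We do not identify the critical constant, and the lower bounds for transformers are not sharp in the width. Below capacity, we match the gap to the UFM, but the NC metrics themselves may decay faster than this gap. Finally, the results concern global optima over real weights, and collapse with $p\ll N$ uses about $N/p$ bits per weight. How much of this capacity gradient descent can reach is open.

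## A Deferred proofs

We use two classical facts.

- **Sign patterns [26, 18].** A family of $q\ge k$ real polynomials of degree at most two in $k$ variables takes at most $(16eq/k)^k$ sign patterns in $\{-,0,+\}^q$.
- **Bounded differences [27].** Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then each of $\mathbb P(Z\ge\mathbb EZ+u)$ and $\mathbb P(Z\le\mathbb EZ-u)$ is at most $\exp(-2u^2/\sum_ic_i^2)$.

Independent uniform labels are exactly balanced with probability at least $(N+1)^{-K}$. We may therefore bound failure probabilities for independent labels and multiply them by $(N+1)^K$.

### A.1 The construction

Let $d'=\lfloor d/4\rfloor>K$. Let $O\in\mathbb R^{d\times K}$ have columns $o_k$ with entries $\sqrt{2/d'}\cos(\pi k(j-\frac12)/d')$ for $j\le d'$, and zeros elsewhere. These columns are orthonormal and orthogonal to $\mathbf 1$.

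**Proposition A.1.** *Let $1\le M\le N$ and $M/p+\Lambda^2\le cL$. There is a partition of the samples, independent of the labels, whose cell sizes satisfy $\sum_jn_j^2\le2N^2/M$, and whose cells are singletons if $M=N$, with the following property. For all unit vectors $\pi_1,\dots,\pi_K\in\mathbb R^K$ and every assignment $i\mapsto k_i\in[K]$ that is constant on cells, some network satisfies*
$$\ell(\theta)\le C(M/p+\Lambda^2),\qquad \|h_i-O\pi_{k_i}\|\le e^{-10\Lambda}\quad\text{for all }i .$$

*Proof.* We first write a program made of maps $z\mapsto z+\sigma(Az)$ with $A\mathbf 1=0$, acting on states modulo $\mathbf 1$. We convert it into a network at the end.

**1. Registers and steps.** A *register* is a pair of disjoint coordinate sets of equal size. Its value is the sum of $z$ over the first set minus the sum over the second. Put $U=\lfloor d/16\rfloor$. On disjoint coordinates beyond the first $d'$, allocate

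- 16 scalar registers and $U$ address registers, with two coordinates each;
- one accumulator, with $2U$ coordinates.

This fits because $32+4U+d'\le d$. One scalar register always holds $1$, so affine functions of the register values are linear forms in $z$. Registers start at zero unless stated otherwise.

An *instruction* adds $\pm\sigma(w^Tz)$ to a register, where $w^Tz$ is a linear form in the register values. It is realized by placing $w^T$ in one row of $A$. A *step* is a matrix $A$ made of instructions in distinct rows, none of which reads a register that the step writes. Two properties follow.

- A step equals $q$ repetitions of the step $A/q$, for every integer $q\ge1$.
- Running steps in reverse order, with the signs of their instructions reversed, restores all register values.

We also treat the $o_k^Tz$ as *output registers*. To add $\pm\sigma(w^Tz)$ to one of them, take $A=aw^T$ with $a=\pm o_k+\sqrt{2/d'}\,\mathbf 1$. This vector is nonnegative and has norm at most $5$. Modulo $\mathbf 1$, the state moves only along $o_k$. Here we also allow $w=\pm o_k$ with the matching sign, and these two steps together double the register. Each equals $q$ repetitions of $(2^{1/q}-1)A$, and $2^{1/q}-1\le1/q$.

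A step is *light* if $\|A\|_F\le1/(Ld)$. It is a *unit step* if $A=aw^T$ with $a\ge0$ and $\|A\|_F\le C$.

**2. Gates.** If $|u|\ge1$ and $|v|\le1$, then
$$v\,\mathbf 1\{u>0\}=\sigma(u+v)-\sigma(u).\tag{2}$$
One step can add one such *gate* to each two-coordinate register, or $U$ gates to the accumulator.

Suppose a register holds $\phi\in[0,1]$, where $D\phi$ is at distance at least $\mu$ from $\mathbb Z$, and let $I=\lfloor D\phi\rfloor$. Taking $u=(D\phi-j)/\mu$ in (2) gives $v\mathbf 1\{I\ge j\}$. Let $v_0,\dots,v_{D-1}$ be forms whose values all lie in $[0,1]$, or all in $[-\frac12,\frac12]$. With $v_{-1}=0$, we can then *select*
$$v_I=\sum_{j<D}(v_j-v_{j-1})\mathbf 1\{I\ge j\}$$
using $D$ gates.

All gates below have coefficients at most $e^{C\Lambda}$. A register kept *at scale* $s$ stores $s$ times its nominal value. By homogeneity, we can fix $\gamma=e^{-C'\Lambda}$ so that a step of gates is light whenever it writes at a scale at most $\gamma$ times every scale it reads. The default scale is $1$.

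**3. A reversible sawtooth.** Write $\langle a\rangle=\operatorname{dist}(a,2\mathbb Z)$ and $G(u,v)=1+|u-v|-|u+v-1|$. Then
$$\langle a+b\rangle+\langle a-b\rangle=G(\langle a\rangle,\langle b\rangle).$$
Indeed, both sides are even and 2-periodic in each variable, and they agree on $[0,1]^2$. For the Fibonacci numbers $F_j$, the sequence $s_j=\langle F_j\vartheta\rangle$ therefore satisfies
$$s_{j+1}=G(s_j,s_{j-1})-s_{j-2}.\tag{3}$$
For $\vartheta\in[0,1]$, it starts from $(s_0,s_1,s_2)=(0,\vartheta,\vartheta)$.

Keep three consecutive terms in three registers, up to signs known in advance. Since $G$ is a signed sum of five ReLUs, five unit steps turn $\pm s_{j-2}$ into $\mp s_{j+1}$.

Now let $a\ge0$ be a form whose value and coefficients are at most $\Omega\ge2$. Choose $j=O(\log\Omega+\Lambda)$ so large that $\vartheta=a/F_j\le1$ can be loaded by a light step. Then (3) computes $\pm\langle a\rangle$ exactly, with one light step and $O(\log\Omega+\Lambda)$ unit steps.

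**4. Encoding the input.** We place numbers $t_i\in[0,1]$ in a register, with $|t_i-t_j|\ge\delta=e^{-C\Lambda}$ for $i\neq j$.

For ResNets, take the inner product with a standard Gaussian vector. By a union bound, with positive probability this multiplies every pairwise distance by a factor in $[N^{-2},N^2]$. An affine rescaling gives separation $\Delta/N^4$. The embedding implements this map.

For transformers, embed token $v\in\{0,\dots,V-1\}$ at position $j$ with register values $1$, $v$, $\zeta_j\in[0,1]$ and $t=2j\gamma/(3LH)$. For each integer $b\ge0$ with $2^b<V$, the number $\langle2^{-b}(v+\frac12)+\frac32\rangle$ exceeds $1/2$ exactly when bit $b$ of $v$ is one. Its distance from $1/2$ is at least $1/(2V)$. Compute it, use (2) to add $2^b\zeta_j/V$ times the bit to a register at scale $\gamma$, and undo the sawtooth.

After $O(\Lambda^2)$ unit steps and $O(\Lambda)$ light steps, this register has nominal value $\zeta_jv/V$. One attention layer, with $W_{QK}=0$ and a rank-one $W_{VO}$ of norm $O(1/L)$, then gives the context $v_1,\dots,v_j$ the value
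$$t=\frac{\gamma}{3LH}\Big(2j+\frac1{jV}\sum_{a\le j}\zeta_av_a\Big).$$
Contexts of different lengths are separated by the first term. For distinct contexts of equal length and independent uniform $\zeta_a$, we have $\mathbb P(|\sum_a\zeta_a(v_a-v_a')|\le N^{-2})\le2N^{-2}$. A union bound gives the required separation. All other attention layers are zero.

**5. Hashing.** Let $\phi(t)=\langle\omega t+\nu\rangle$, with $\omega$ and $\nu$ independent and uniform on $[0,2/\delta]$ and $[0,2]$. Modulo 2, the variable $\omega t_i+\nu$ is uniform and independent of $\omega$. For $j\ne i$, the variable $\omega(t_j-t_i)$ modulo 2 has at most twice the uniform density. Thus $\phi(t_i)$ is uniform on $[0,1]$, and $(\phi(t_i),\phi(t_j))$ has density at most $2$.

Given integers $D_1,D_2,D_3$ with product $D$, take three independent copies $\phi_1,\phi_2,\phi_3$. The *slot* of $t$ is $(I_1,I_2,I_3)$, where $I_a=\lfloor D_a\phi_a(t)\rfloor$. Two samples share a slot with probability at most $8/D$. For any set $R$ of samples, we can therefore fix the $\phi_a$ so that

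- at most $16|R|^2/D$ ordered pairs of distinct samples of $R$ share a slot;
- all $3N$ numbers $D_a\phi_a(t_i)$ are at distance at least $\mu=1/(24N)$ from $\mathbb Z$.

Indeed, these conditions fail with probability at most $1/2$ and $1/4$, respectively.

Put $T=2^{10}M/(U^2L)=O(M/p)$. In round $r\ge1$, use
$$D_1=T_r:=\lceil T2^{-r}\rceil,\qquad D_2=U,\qquad D_3=U\lceil L2^{-r-2}\rceil,$$
so that $D\ge256M4^{-r}$. Let $R_1$ contain all samples. Fix the hashes of round $r$ for the set $R_r$, and let $R_{r+1}$ consist of the samples of $R_r$ that share their slot with another sample of $R_r$.

If $M=N$, induction gives $|R_r|\le N4^{1-r}$. We stop when no samples remain, after $O(\log N)$ rounds.

If $M<N$, we use only round 1 and take its slots as the cells. Then $\sum_jn_j^2\le N+N^2/(4M)\le2N^2/M$.

**6. Tables.** Let $Q_r=8K2^r$. Assign a digit $n_{j,u,w}\in\{0,\dots,Q_r-1\}$ to each slot of round $r$, and define
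$$a_{u,w}=\sum_{j<T_r}n_{j,u,w}\,Q_r^{-j-1}\in[0,1),\qquad \Phi_r(t)=2Q_r^{I_1}a_{I_2,I_3}.$$
Modulo 2, $\Phi_r(t)$ lies in the interval of length $2/Q_r$ that starts at $2n_{I_1,I_2,I_3}/Q_r$. So $\Phi_r$ can be prescribed independently on every slot, modulo 2 and up to an error $2/Q_r$.

We claim that the digits can be chosen so that $\Phi=\sum_r\Phi_r$ satisfies
$$\Big|\langle\Phi(t_i)\rangle-\frac{k_i-1/2}K\Big|\le\frac1{4K}\qquad\text{for all }i.\tag{4}$$
For $M<N$ this is immediate. For $M=N$, choose the tables from the last round to the first. In round $r$, if a sample $i\in R_r$ shares its slot with no other sample of $R_r$, prescribe the value $(k_i-\frac12)/K-\sum_{r'>r}\Phi_{r'}(t_i)$ on that slot. On all other slots prescribe $0$. By downward induction, $\sum_{r'\ge r}\Phi_{r'}$ meets the targets on $R_r$, modulo 2, up to an error $\sum_{r'\ge r}2/Q_{r'}$. At $r=1$ this gives (4).

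**7. The program.** Put $\Omega=2\sum_rQ_r^{T_r}$. Since $T_r\log Q_r\le C(T2^{-r}+1)r$, we have $\log\Omega\le C(T+\Lambda)$. In each round, do the following.

1. Compute $\phi_1,\phi_2,\phi_3$ by three sawtooths, with $O(\Lambda)$ unit steps.
2. Select $\xi=Q_r^{I_1-T_r}$ at scale $\gamma$, with $T_r$ light steps.
3. Write $\xi_u=\xi\mathbf 1\{I_2\ge u\}-\xi\mathbf 1\{I_2\ge u+1\}$ to address register $u$, for all $u<U$, at scale $\gamma^2$. This takes two light steps.
4. Select, according to $I_3$, among the forms $v_w=2Q_r^{T_r}\Omega^{-1}\sum_ua_{u,w}\xi_u$, and add the result to the accumulator at scale $\gamma^3$. This adds $\Phi_r/\Omega$ and takes $D_3/U$ light steps.
5. Undo items 3, 2 and 1.

After the last round, the accumulator has nominal value $\Phi/\Omega$. One more sawtooth computes $\langle\Phi\rangle$ with $O(T+\Lambda)$ unit steps. By (4), a selection with $D=K$ and margin $1/4$ writes $\pi_{k_i}/2$ to the output registers, with $O(K^2)$ unit steps. The program uses at most 15 scalar registers.

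Up to this point, the register values and the number of steps are at most $e^{C\Lambda}$. Hence there is $R_0=e^{C\Lambda}$ such that all states have norm at most $R_0$ modulo $\mathbf 1$, and so do their components orthogonal to the columns of $O$. Now double all output registers $O(\Lambda)$ times. The final state is
$$R_*\,O\pi_{k_i}+(\text{a vector of norm at most }R_0),\qquad R_*\ge2e^{10\Lambda}R_0,\tag{5}$$
and all intermediate states have norm at most $R_*+R_0$.

In total, there are at most $J=\lceil C(M/p+\Lambda^2)\rceil$ unit steps and $L/4+2T+O(\Lambda)$ light steps. By the hypothesis on $M$, both numbers are at most $L/2$.

**8. The network.** Split each unit step into $q=\lfloor L/(2J)\rfloor$ blocks, give each light step one block, and pad with zero blocks. The new intermediate states lie on segments between the old ones.

For $m=1$, this gives $S\le CJ/q+C/L\le CJ^2/L$.

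For $m=2$, a block $\sigma(aw^Tz)=a\,\sigma(w^Tz)$ can be realized at cost $2\|a\|\|w\|$. A light step can be realized with $W_{l,2}=sI$ and $W_{l,1}=A/s$, at cost $2\sqrt d\|A\|_F$ for the best $s$. Thus $S\le CJ$.

In both cases $\ell(\theta)\le CJ$, including the attention layer.

Finally, multiply the initial state by $\epsilon\sqrt d/(R_*+R_0)$. By homogeneity, all states are multiplied by this factor, so $\operatorname{LN}(z)=Pz/\epsilon$ on every state that affects a feature. Multiplying the embedding and the input matrix of each branch by $\epsilon$ reproduces the program exactly, and it does not increase $S$. By (5), $\|h_i-O\pi_{k_i}\|\le2R_0/R_*\le e^{-10\Lambda}$. ∎

### A.2 The capacity bound

**Proposition A.2.** *For any inputs and random labels, with probability at least $1-1/N$, every network satisfies*
$$\beta\le C\,\frac{p\,(\ell(\theta)+\Lambda)}N\,\big(\operatorname{tr}\Sigma_T+e^{-10\Lambda}\big).$$

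*Proof.* Fix an integer $\ell\ge1$. We construct a set $\mathcal N_\ell$ of feature configurations, independent of the labels, with
$$\log|\mathcal N_\ell|\le Cp(\ell+\Lambda).\tag{6}$$
Every network of length at most $\ell$ will be within $e^{-6\Lambda}$ of one element of $\mathcal N_\ell$ on all samples. We measure states in the rms norm, maximized over tokens. All block matrices have Frobenius norm at most $\ell$.

*Removing large biases.* Write $f_l=f_l(0)+\tilde f_l$. On normalized inputs, $\tilde f_l$ is unchanged if the biases inside the ReLU are clipped to $[-\ell\sqrt d,\ell\sqrt d]$. Write $z_l=c_l+u_l$, where $c_l=\sum_{j\le l}f_j(0)$. The update of $u$ is then
$$u\mapsto u+\tilde f_l(\operatorname{LN}(c_{l-1}+u)),$$
and attention updates have the same form. The outputs of all these branches have total norm at most $2\ell$, so $\operatorname{rms}(u)\le1+2\ell$ throughout.

We regard the vectors $Pc_l$ as free parameters. Let $\iota=e^{-C'(\ell+\Lambda)}$, with $C'$ large. If $\operatorname{rms}(Pc_l)>1/\iota$, then shortening $Pc_l$ to rms norm $1/\iota$ changes $\operatorname{LN}(c_l+u)$ by at most $4(1+2\ell)\iota$.

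*Propagation of errors.* LN is $1/\epsilon$-Lipschitz, because it is $1/\epsilon$ times a projection onto a convex set. An MLP update thus has Lipschitz constant at most $1+\|W_l\|/\epsilon$ or $1+\|W_{l,1}\|\|W_{l,2}\|/\epsilon$.

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. An attention update therefore has Lipschitz constant at most
$$1+\epsilon^{-1}\|W_{VO}\|\big(1+4\sqrt d\,\|W_{QK}\|\big)\le\exp\big(\epsilon^{-1}\|W_{VO}\|+4\sqrt d\,\|W_{QK}\|\big).$$
By Cauchy–Schwarz for $m=1$, and by $2ab\le a^2+b^2$ for $m=2$, the product of all these constants is at most $e^{C\ell}$. This is the only place where a constant for transformers depends on $d$.

*Rounding the blocks.* Round the weights, the clipped biases and the shortened $Pc_l$ toward zero on a grid of mesh $\iota$. There are $O(p)$ numbers, each with at most $e^{C(\ell+\Lambda)}$ possible values. The bound on $\operatorname{rms}(u)$ is preserved. On this range, each update and the final LN change by at most $(C\ell d)^C\iota$.

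*Rounding the embedding.* The embedding has at most $2p$ parameters and is applied to at most $\max\{N,VH\}$ inputs. Let $z$ be one embedded input, which is linear in these parameters. Whether $\operatorname{LN}(z)_j\ge s$ is determined by the signs of
$$(Pz)_j,\qquad (Pz)_j-s\epsilon,\qquad (Pz)_j^2-s^2\operatorname{rms}(Pz)^2,\qquad \operatorname{rms}(Pz)^2-\epsilon^2 .$$
Let $s$ range over a grid of mesh $\iota$ in $[-\sqrt d,\sqrt d]$. The sign-pattern bound leaves at most $e^{Cp(\ell+\Lambda)}$ patterns. Choosing one embedding for each pattern changes the initial states by at most $\iota$.

The total error is at most $e^{C\ell}L(C\ell d)^C\iota$, with constants independent of $C'$. For large $C'$ this is at most $e^{-6\Lambda}$, which proves (6).

*Concentration.* Fix a configuration $(h_i)$ with mean $\bar h$, and put $v=\frac1N\sum_i\|h_i-\bar h\|^2$. For independent uniform labels, let
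$$Z=\Big\|\sum_i(e_{y_i}-\mathbf 1/K)(h_i-\bar h)^T\Big\|_F .$$
Then $\mathbb EZ\le\sqrt{Nv}$, and changing $y_i$ changes $Z$ by at most $\sqrt2\|h_i-\bar h\|$. Hence $\mathbb P(Z>(1+t)\sqrt{Nv})\le e^{-t^2}$. For balanced labels, $Z^2=N^2\beta/K$ and $v=\operatorname{tr}\Sigma_T$.

Take $t^2=\log|\mathcal N_\ell|+\ell+(K+1)\log(N+1)$. Apply a union bound over all $\ell$ and all elements of $\mathcal N_\ell$, and condition on balance. With probability at least $1-1/N$, all these configurations satisfy $\beta\le r_\ell\operatorname{tr}\Sigma_T$, where $r_\ell=Cp(\ell+\Lambda)/N\ge1/N$.

Both $\sqrt\beta$ and $\sqrt{\operatorname{tr}\Sigma_T}$ are 1-Lipschitz in the largest displacement of a feature. Every network of length at most $\ell$ therefore has
$$\sqrt\beta\le e^{-6\Lambda}+\sqrt{r_\ell}\,\big(\sqrt{\operatorname{tr}\Sigma_T}+e^{-6\Lambda}\big).$$
Square this, use $Ne^{-12\Lambda}\le e^{-10\Lambda}$, and take $\ell=\lfloor\ell(\theta)\rfloor+1$. ∎

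### A.3 Proofs of Theorems 4.2 and 4.4

**Part (a).** In both theorems, $\eta=(\alpha+\Lambda^2/B)^{2/m}\ge L^{-2}$. Since $\mathrm{Gap}\le\log K$, we may assume that $\eta$ is small. Then $N/p+\Lambda^2=B\eta^{m/2}\le cL$.

Apply Proposition A.1 with $M=N$, $k_i=y_i$ and a unit simplex ETF $(\pi_k)$. Use the classifier from Lemma 4.1(i). By (1),
$$\mathcal L\le\mathcal F^*+Ce^{-10\Lambda}+C\eta\le\mathcal F^*+C\eta .$$
Every optimum thus has $\mathcal F-\mathcal F^*\le C\eta$, and Lemma 4.1(i) applies.

For the remaining parts, we work on the event of Proposition A.2. Write $\chi=\ell(\theta)/B$ and $r=\chi/\alpha+p\Lambda/N$. The penalty equals $\chi^{2/m}/2$, and
$$\beta\le Cr\,(\operatorname{tr}\Sigma_T+e^{-10\Lambda})\le Cr.\tag{7}$$

**Part (b).** Any point with $\mathcal L-\mathcal F^*\le c$ has $\beta\ge1/2$, by Lemma 4.1(i). If $N\ge Cp\Lambda$, then (7) forces $\chi\ge c\alpha$. Its penalty is then at least $c\alpha^{2/m}$. Hence every point has $\mathcal L-\mathcal F^*\ge c\min\{1,\alpha^{2/m}\}$.

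**Part (c).** An optimum has $\mathcal L\le\log K+e^{-5\Lambda}$. By Lemma 4.1(ii) and (7),
$$\chi^{2/m}\le C\beta+2e^{-5\Lambda}\le C(\chi/\alpha+p\Lambda/N).$$
For $m=1$, this gives $\chi^2\le C(\alpha^{-2}+p\Lambda/N)$, and therefore
$$r\le C(\alpha^{-2}+p\Lambda/N).\tag{8}$$
For $m=2$ and large $\alpha$, the term $C\chi/\alpha$ is absorbed on the left, so $r\le Cp\Lambda/N=C\lambda\Lambda/\alpha$. In both cases, (7) concludes.

**Part (d) of Theorem 4.2.** Let $\varsigma>0$ be a small constant, chosen below, and suppose $1\le\alpha\le\varsigma B/\Lambda^2$. Set
$$M=\varsigma N/\alpha^2=\varsigma pB/\alpha .$$
Then $p\Lambda^2\le M<N$ and $M/p+\Lambda^2\le2\varsigma B/\alpha\le2\varsigma L$, so Proposition A.1 applies. We also have $L\ge1/\varsigma$ and $e^{-5\Lambda}\le L^{-2}\le\varsigma^2/\alpha^2$.

Let $\mathcal C_j$ be the cells of the partition, and put
$$\psi_i=\mathbf 1\{y_i=1\}-\mathbf 1\{y_i=2\},\qquad Y_j=\sum_{i\in\mathcal C_j}\psi_i,\qquad Z=\sum_j|Y_j| .$$
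For independent labels, two applications of Hölder's inequality give
$$\mathbb E|Y_j|\ge\frac{(\mathbb EY_j^2)^{3/2}}{(\mathbb EY_j^4)^{1/2}}\ge c\sqrt{n_j},\qquad \sum_j\sqrt{n_j}\ge\frac{N^{3/2}}{(\sum_jn_j^2)^{1/2}}\ge\sqrt{NM/2}.$$
By bounded differences, $Z\ge c\sqrt{NM}$ except with probability $e^{-cM}$. Since $M\ge\Lambda/\varsigma$, the failure probability after conditioning on balance is at most $1/N$ for small $\varsigma$.

Send each cell to $o_1$ or $-o_1$, according to the sign of $Y_j$. For these target features, $\|\mu_1-\mu_2\|=Z/n$, so $\beta\ge\|\mu_1-\mu_2\|^2/(2K)\ge cM/N$. Proposition A.1 realizes them up to $e^{-10\Lambda}$, with length at most $C\varsigma B/\alpha$. By Lemma 4.1(ii) and (1),
$$\inf\mathcal L+e^{-5\Lambda}\le\log K-c\,\varsigma\,\alpha^{-2}+C\varsigma^2\alpha^{-2},$$
where $c$ and $C$ do not depend on $\varsigma$. Fix $\varsigma$ so that the right side is at most $\log K-c\alpha^{-2}$.

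By Lemma 4.1(ii), every optimum now has $\beta\ge c\alpha^{-2}$. Thus
$$1+\mathrm{NC1}=\operatorname{tr}\Sigma_T/\beta\le C\alpha^2 .$$
Conversely, $\operatorname{tr}\Sigma_T\ge\beta\ge ce^{-10\Lambda}$ and $p\Lambda/N=\Lambda/(\alpha B)\le\alpha^{-2}$. Inequalities (7) and (8) then give $\beta\le C\alpha^{-2}\operatorname{tr}\Sigma_T$, that is, $1+\mathrm{NC1}\ge c\alpha^2$. ∎

## B Alternative architectures

### B.1 Post-LayerNorm ResNets and transformers

The network in Appendix A.1 operates below the floor of the normalization. The exponent $2/3$ does not depend on this. Consider the post-LayerNorm updates $z\mapsto\operatorname{LN}(z+f(z))$ used in the main theorems of [2], with $\epsilon=0$. We exclude parameters for which a normalization is undefined.

**Theorem B.1.** *Parts (a) of Theorems 4.2 and 4.4 hold for post-LayerNorm ResNets and transformers, whether or not the block biases are penalized.*

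*Conversely, consider a post-LayerNorm ResNet with $m=1$, and let $S$ include the squared norms of the block biases. If $N\ge Cp\Lambda$ and the labels are random, then $\mathrm{Gap}\ge c\min\{\lambda,\alpha^2\}$ with probability at least $1-1/N$.*

At fixed $d$ and $\lambda$, the gap of this ResNet thus has order $\min\{1,N^2/L^3\}$ whenever $N\ge Cp\Lambda^2$.

*Proof.* The program of Proposition A.1 uses no block biases, is positively homogeneous, and acts modulo $\mathbf 1$. Its constant register ensures $Pz\ne0$. Inserting LN after each MLP block therefore only rescales the state of each sample. By (5), the final feature is again within $2R_0/R_*$ of its target.

The attention step compares tokens that may have been rescaled differently. To control this, let the embedding place a constant $e^{C'\Lambda}$ in the unused sixteenth register. Before the attention step, the rest of the state has norm at most $e^{C\Lambda}$. The scaling factors of all tokens then agree up to a relative error $O(e^{(C-C')\Lambda})$. For large $C'$, each $t_i$ moves by at most $\delta/4$, so the construction proceeds with separation $\delta/2$ and a larger $R_0=e^{O(\Lambda)}$. This proves Proposition A.1, and hence part (a), in the present setting.

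For the converse, take a point with $\mathcal L-\mathcal F^*\le c\lambda$. For small $c$, it has $\beta\ge1/2$ and $S\le1/8$. Put $a_l=\|W_l\|_F+\operatorname{rms}(b_l)$. Then $a_l\le1/2$ and $\sum_la_l\le\sqrt2\,\ell(\theta)$.

The centered input of the $l$-th normalization has rms norm at least $1-a_l$. On normalized states, block $l$ therefore has Lipschitz constant at most $(1+a_l)/(1-a_l)\le e^{3a_l}$. Rounding weights and biases toward zero preserves $a_l\le1/2$, and changes each block by at most $Cd\iota$. The embedding is covered by sign patterns as before.

Thus (6), and with it Proposition A.2, holds for all networks with $S\le1/8$. As in part (b), $\beta\ge1/2$ then forces a penalty of at least $c\alpha^2$. ∎

### B.2 Plain ReLU networks

**Corollary B.2.** *Let $d\ge\max\{64,4K+4\}$. For any $N$ distinct points in $\mathbb R^{d_0}$ with distance ratio $\Delta$, and any labels in $[K]$, some feedforward ReLU network of width $3d$ and depth at most*
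$$C\big(\sqrt N/d+\log^2(Nd/\Delta)\big)$$
*outputs the one-hot labels exactly. Here $C$ depends only on $K$.*

*Proof.* For $L$ of the stated order, $N/p+\Lambda^2\le cL$. The program of Proposition A.1 uses neither class balance nor the conditions on $\lambda$ and $d_0$. Run it with $M=N$, $k_i=y_i$ and $\pi_k=e_k$, and stop before the doublings. It has at most $L$ steps and ends with $2O^Tz=e_{y_i}$. Each step $z\mapsto\sigma(z)-\sigma(-z)+\sigma(Az)$ is a ReLU layer of width $3d$. ∎

For constant width and polynomial $1/\Delta$, this network has $O(d_0+\sqrt N)$ parameters. The corresponding bound of [16] is $O(d_0+\sqrt{N\log N})$, and $\Omega(\sqrt N)$ parameters are necessary [18].
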